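# Some Exact Limits on the Learning of Space-time Patterns by Excitatory Networks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how accurately a network without inhibitory edges can learn a slowly varying space-time pattern, and how many modifiable edges it needs. Grossberg [1], [2] proved that an outstar learns a still picture perfectly, and proposed that an "avalanche" of outstars can learn a moving one. Section 9 of [1] asserts, without an estimate, that accuracy is limited only by some unavoidable smoothing. We compute this smoothing, optimizing over all excitatory anatomies, recurrent or not.

A pattern has $n\ge2$ components, each with values in $[B,M]$, $B>0$, and Lipschitz constant $L$. A stretch of length $T$ is to be performed. It is displayed steadily during practice, with margins of length $H$ on either side. The cells that receive it decay at a rate at most $\alpha$; other cells can be arbitrarily fast. Signal functions are arbitrary nondecreasing functions, and memory decay rates do not depend on the pattern.

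The output need only be proportional to the pattern. The factor by which the constant of proportionality varies from pattern to pattern is called the *swing*. Apart from terms exponentially small in $\alpha H$, the results are as follows.

a) With swing 1, the least possible error is asymptotic to $(L/\alpha)\log2$ as $L\to0$.

b) Improving on this constant requires a swing exponential in $n$. With swing $(M/B)^{n\nu}$, the least error is asymptotic to $(L/\alpha)\Phi(\nu)$ as $L\to0$, where
$$\Phi(\nu)=(1+\nu)\log(1+\nu)+\nu\log\nu-(1+2\nu)\log(\nu+\tfrac12).$$

c) Suppose that memory resides in the edges, that $H$ is large, and that $2LH\le M-B$. With swing 1, an error $\varepsilon$ between $(L/\alpha)\log2$ and $B$ requires exactly
$$n\left\lceil\frac{\alpha T}{2\operatorname{arcosh}\left(\frac12e^{\alpha\varepsilon/L}\right)}\right\rceil$$
modifiable edges, provided the ceiling is at least 2 and $\varepsilon$ is not exponentially close to one of its jumps.

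d) As $n\to\infty$, allowing a swing $e^{o(\sqrt n)}$ saves only $o(n)$ of these edges.

e) The bounds are attained by avalanches of Type B [1], built from fast cells and placed behind a fixed excitatory filter.

f) Inhibitory edges can make the error arbitrarily small with swing 1.

[3] extends the learning theorem for still pictures to much more general networks. That excitatory systems preserve order is classical [4], and [5]–[8] deduce limits on the functions that networks with positive weights can represent. I know of no earlier bound on temporal accuracy that holds for all excitatory learning anatomies. The theory of continuous widths [9] gives lower bounds of order $LT/k$ when $k$ numbers are stored per component, and these vanish as $k\to\infty$.

Several ideas below are borrowed. The triangular test function and the two-point difference are those of the Landau–Stechkin problem [10]. Counting reversals along an increasing chain goes back to Markov [11]. Section 6 uses the dimension of a partial order [12] and an argument of Dushnik [13]. Max–min monotone networks appear in [14].

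## 2. Network equations

An *excitatory network* is a system
$$\dot x_j(t)=-\alpha_jx_j(t)+\sum_m f_{mj}(x_m(t-\tau_{mj}))\,z_{mj}(t)+C_j(t)+\sum_{i=1}^n\kappa_{ij}U_i(t),\tag{1}$$
$$\dot z_{mj}(t)=-u_{mj}(t)z_{mj}(t)+w_{mj}f_{mj}(x_m(t-\tau_{mj}))\,x_j(t),\tag{2}$$
on finitely many vertices $v_j$, with outputs
$$O_i(t)=\sum_m h_{mi}(x_m(t)),\qquad i=1,\dots,n.$$
The inputs $U_i$ carry the pattern, and the $C_j$ are control inputs. We call $v_j$ a *grid vertex* if some $\kappa_{ij}>0$. The following constraints are imposed.

**(I) Parameters**

1. All constants are nonnegative and all lags $\tau_{mj}$ are positive.
2. The functions $f_{mj}$ and $h_{mi}$ are continuous, nonnegative, and nondecreasing.
3. The rates $u_{mj}(t)$ are continuous, nonnegative, and independent of the pattern.
4. At every grid vertex $\alpha_j\le\alpha$, where $\alpha>0$ is fixed.

**(II) Initial data.** These are continuous, nonnegative, and independent of the pattern.

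**(III) Control inputs.** These are continuous, nonnegative, and independent of the pattern.

On successive intervals of length $\min\tau_{mj}$, (1) and (2) form a linear system with nonnegative forcing and nonnegative off-diagonal coefficients. Solutions therefore exist for all time, are unique, and are nonnegative.

The choice $f_{mj}(x)=p_{mj}[x-\Gamma_{mj}]^+$, with constant $u_{mj}$, gives system (\*) of [1] without inhibitory edges. The alternative signal functions in Section 7 of [1] are included. So are avalanches of type (\*\*), whose gated decay rates are determined by the control inputs.

## 3. Practice, performance, and swing

Fix $0<B<M$ and positive $L,T,H$. A *pattern* is a function $I:\mathbb R\to[B,M]^n$ whose components have Lipschitz constant at most $L$. Let $J$ be continuous with compact support, with $0\le J\le1$ and $J=1$ on $[-H,T+H]$. During *practice*,
$$U_i(t)=\sum_m J(t-t_m)I_i(t-t_m),$$
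where the finitely many trials all begin after the network is started. During *recall*, $U_i=0$ and the outputs are read on an interval of length $T$. Their values there are denoted by $O_i(r;I)$, $0\le r\le T$. The schedule is arbitrary, but is the same for all patterns.

In general, recall may simply continue the solution from practice. We say that the network has *memory size* $K$ if, instead, recall starts with $K$ designated edge functions at the values
$$Z(I)=(Z_1(I),\dots,Z_K(I))$$
reached in practice, and with all other initial data independent of $I$. This describes a network with $K$ modifiable edges whose stimulus traces have died out before recall.

DEFINITION. A network *performs with error $\varepsilon$ and swing $\rho$* if there are numbers $G(r;I)>0$ such that
$$\left|\frac{O_i(r;I)}{G(r;I)}-I_i(r)\right|\le\varepsilon\tag{3}$$
and
$$G(r;I)\le\rho\,G(r;\tilde I)\tag{4}$$
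for all $i$, all $r\in[0,T]$, and all patterns $I,\tilde I$.

Condition (3) concerns only relative outputs, as in [1]. For example, let $\theta_i=I_i/\sum_jI_j$ be the pattern weights. If
$$\Big|O_i\big/\textstyle\sum_jO_j-\theta_i\Big|\le\varepsilon\big/\textstyle\sum_jI_j,$$
then (3) holds with $G=\sum_jO_j/\sum_jI_j$. The dependence of $G$ on $r$ is left free, since an avalanche performs in bursts.

If $\varepsilon<B$, the total output lies between $nG(B-\varepsilon)$ and $nG(M+\varepsilon)$. Up to a factor independent of $n$, a lower bound for $\rho$ is thus a lower bound for the ratio of the loudest performance to the softest.

Replacing $t$ by $\alpha t$ and $x_j$ by $\alpha x_j$ preserves the class of networks, and replaces $\alpha,L,T,H$ by $1,L/\alpha,\alpha T,\alpha H$. **All lemmas and proofs take $\alpha=1$.**

## 4. An ordering of patterns

Write
$$E\phi(t)=\int_{-\infty}^te^{s-t}\phi(s)\,ds.$$
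Let $\phi\preceq\tilde\phi$ mean that
$$\int_{-\infty}^te^sJ(s)\,[\tilde\phi(s)-\phi(s)]\,ds\ge0\quad\text{for all }t.$$
Patterns are compared componentwise. This order is weaker than the pointwise order: $\phi\preceq\tilde\phi$ is compatible with $\phi(r)>\tilde\phi(r)$. The next lemma is the only property of the networks that the lower bounds use.

LEMMA 1. *If $I\preceq\tilde I$, then $O_i(r;I)\le O_i(r;\tilde I)$ for all $i,r$. In a network of memory size $K$, $I\preceq\tilde I$ implies $Z(I)\le Z(\tilde I)$, and $Z(I)\le Z(\tilde I)$ by itself implies $O_i(r;I)\le O_i(r;\tilde I)$.*

*Proof:* Consider two solutions with ordered initial data at time $t_0$, whose inputs satisfy
$$R_j(t)=\sum_i\kappa_{ij}\int_{t_0}^te^{s-t}(\tilde U_i-U_i)\,ds\ge0.$$
Let $X_j=\tilde x_j-x_j-R_j$ and $Y_{mj}=\tilde z_{mj}-z_{mj}$, and denote the delayed signals by $f_{mj}$ and $\tilde f_{mj}$. Then
$$\dot X_j=-\alpha_jX_j+(1-\alpha_j)R_j+\sum_m\big[\tilde f_{mj}Y_{mj}+(\tilde f_{mj}-f_{mj})z_{mj}\big],$$
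$$\dot Y_{mj}=-u_{mj}Y_{mj}+w_{mj}\big[\tilde f_{mj}(X_j+R_j)+(\tilde f_{mj}-f_{mj})x_j\big].$$
By (I4), $(1-\alpha_j)R_j\ge0$.

If $X,Y\ge0$ up to some time, then $\tilde f_{mj}\ge f_{mj}$ for a further time $\min\tau_{mj}$. During that time $(X,Y)$ solves a linear system with nonnegative forcing and nonnegative off-diagonal coefficients, and so remains nonnegative. Hence $\tilde x\ge x$ and $\tilde z\ge z$ for all time.

During practice, $I\preceq\tilde I$ gives $R_j\ge0$. During recall, $R_j=0$. Applying the comparison to each phase proves the lemma.

*Remark:* These inequalities survive limits. Theorems 1 and 2 therefore also hold in the limit of infinitely many practice trials, whenever the outputs, respectively the stored values, converge.

## 5. Smoothing and swing

THEOREM 1. *Let $\nu>0$ and $\ell=(L/\alpha)\log(1+1/\nu)$, and suppose that $\alpha H\ge\log4$ and $5\ell\le M-B$. If an excitatory network, with no restriction on its memory, performs with error*
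$$\varepsilon\le\frac L\alpha\,\Phi(\nu)$$
*and swing $\rho$, then*
$$\rho\ge\left(\frac{M-3\ell}{B+2\ell}\right)^{n\nu'},\qquad\text{where }\ \nu'=\nu-2(1+\nu)e^{-\alpha H}.$$

The proof uses a long increasing chain of patterns. At each step one component falls at $r=0$. Its output cannot fall, so $G$ must rise.

Let
$$a=\log\frac{1+\nu}{\nu+\frac12},\qquad b=\log\frac{\nu+\frac12}{\nu},\qquad\eta=\frac{a+b}2,\qquad\mu=\frac{b-a}2.\tag{5}$$
Then $e^a+e^{-b}=2$, $0<a<\min(b,\log2)$, $\ell=2L\eta$, and
$$\Phi(\nu)=(1+\nu)a-\nu b=\eta-(1+2\nu)\mu.\tag{6}$$
Also $\Phi'=a-b<0$, and $\Phi$ decreases continuously from $\Phi(0)=\log2$ to $0$. Define
$$\psi(t)=\begin{cases}-\mu,&t\le-b,\\ \eta-|t|,&-b\le t\le a,\\ \mu,&t\ge a,\end{cases}
\qquad D=\frac{2\mu}{1-2e^{-H}},\qquad\mu'=D-\mu.$$
Thus $\mu'-\mu=2De^{-H}$ and $\mu<\mu'\le3\mu<3\eta$.

LEMMA 2. $\psi\preceq\mu'$.

*Proof:* We have $(E\psi)'(t)=e^{-t}\int_{-\infty}^te^s\dot\psi(s)\,ds$. The integral vanishes for $t\le-b$ and increases on $[-b,0]$. It then decreases on $[0,a]$ to $2-e^{-b}-e^a=0$, where it stays. Hence $E\psi$ is nondecreasing, and $E\psi\le\mu$.

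Since $\mu'-\psi\ge0$ outside $(-a,a)$, it suffices to check the defining inequality for $|t|\le a$. For such $t$ we have $J=1$ on $[-H,t]$ and $e^t\ge\frac12$. Since also $\mu'-\psi\le D$,
$$\int_{-\infty}^te^sJ(\mu'-\psi)\,ds\ge e^t(\mu'-E\psi(t))-De^{-H}\ge\tfrac12(\mu'-\mu)-De^{-H}=0.$$
This proves the lemma.

Now let
$$c_m=B+L\eta+2LDm,\qquad P_m=c_m+L\psi,\qquad V_m=c_m+2L\mu'-L\psi.$$
Then $V_m-P_m=2L(\mu'-\psi)$ and $P_{m+1}-V_m=2L(\mu+\psi)\ge0$. By Lemma 2,
$$P_m\preceq V_m\preceq P_{m+1}.\tag{7}$$
Let $m^*\ge0$ be the largest integer with $c_{m^*}+L\eta\le M$. The functions $P_0,V_0,\dots,V_{m^*-1},P_{m^*}$ have values in $[B,M]$ and Lipschitz constant $L$.

LEMMA 3. *If the network performs with error $\varepsilon$ and swing $\rho$, and $P_0(0)>\varepsilon$, then*
$$\rho\ge\prod_{m<m^*}\left(\frac{P_m(0)-\varepsilon}{V_m(0)+\varepsilon}\right)^n.$$

*Proof:* Start with all components equal to $P_0$. Carry out steps $(m,i)$, $0\le m<m^*$, $1\le i\le n$, in lexicographic order. Step $(m,i)$ changes component $i$ from $P_m$ to $V_m$. It simultaneously changes the component that was set to some $V_{m'}$ in the preceding step, if any, to $P_{m'+1}$. Since $n\ge2$, these two components are distinct, and component $i$ does equal $P_m$ when step $(m,i)$ begins.

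Let this step change $I$ into $\tilde I$. By (7), $I\preceq\tilde I$. By (3) and Lemma 1,
$$G(0;I)\,(P_m(0)-\varepsilon)\le O_i(0;I)\le O_i(0;\tilde I)\le G(0;\tilde I)\,(V_m(0)+\varepsilon).$$
Multiplying over all steps and using (4) proves the lemma.

To finish the proof of Theorem 1, we may assume $\nu'>0$, since always $\rho\ge1$. Let $\bar c_m=c_m+L\mu'$ and $\Delta=L(\eta-\mu')-\varepsilon$. Then
$$P_m(0)-\varepsilon=\bar c_m+\Delta,\qquad V_m(0)+\varepsilon=\bar c_m-\Delta.$$
By (6),
$$\Delta\ge L\,[2\nu\mu-(\mu'-\mu)]=LD\nu'>0.$$
Since $\bar c_{m+1}-\bar c_m=2LD$, Lemma 3 yields
$$\log\rho\ge n\sum_{m<m^*}\frac{2\Delta}{\bar c_m}\ge n\nu'\sum_{m<m^*}\frac{\bar c_{m+1}-\bar c_m}{\bar c_m}\ge n\nu'\log\frac{\bar c_{m^*}}{\bar c_0}.$$
Finally $\bar c_0\le B+2\ell$, and by maximality of $m^*$,
$$\bar c_{m^*}>M-L(\eta+2\mu+\mu')\ge M-3\ell.$$
Theorem 1 follows.

## 6. The number of modifiable edges

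Let
$$\Psi(x)=\log\left(2\cosh\frac x2\right).$$

THEOREM 2. *Let $k\ge1$ be an integer. Suppose that $2LH\le M-B$, $\alpha H\ge2\Psi(\alpha T/k)$, $\varepsilon<B$, and*
$$\varepsilon<\frac L\alpha\left[\Psi\!\left(\frac{\alpha T}k\right)-(1+\alpha H)e^{-\alpha H}\right].$$
*Let an excitatory network of memory size $K$ perform with error $\varepsilon$ and swing $\rho$. Then*

A) *if $\rho=1$, $K\ge(k+1)n$;*

B) *for every $\rho$,*
$$K\ge(k+1)n-C\sqrt n\,(1+\log\rho),$$
*where $C$ does not depend on $n$, on $\rho$, or on the network.*

The function $\Psi$ arises as follows. For $x\ge0$ let
$$g(x)=\int_0^\infty e^{-s}|x-s|\,ds=x-1+2e^{-x}.$$
For $t\ge\max(r,r')$,
$$g(t-r)+g(t-r')=2t-r-r'-2+2(e^r+e^{r'})e^{-t}\ge2\Psi(r'-r),\tag{8}$$
with equality at
$$t(r,r')=\log(e^r+e^{r'}).$$

Let $\zeta=\Psi(T/k)-(1+H)e^{-H}$, so that $\varepsilon<L\zeta$ and $2\zeta\le H$. Let $c=(B+M)/2$. For $l=0,\dots,k$, put $r_l=lT/k$ and $D_l(t)=\min(|t-r_l|,H)$. The peaks and valleys of this section are
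$$P_l=c+L(\zeta-D_l),\qquad V_l=c-L(\zeta-D_l).$$
They have values in $[B,M]$ and Lipschitz constant $L$.

LEMMA 4. *If $l\ne l'$, then $P_l\preceq V_{l'}$.*

*Proof:* We must show that $\phi=D_l+D_{l'}-2\zeta\succeq0$. Call the two times $r<r'$. If $r'-r\ge2\zeta$, then $\phi\ge0$ pointwise.

Otherwise let $\phi_0(t)=|t-r|+|t-r'|-2\zeta$ and $t_\pm=\frac12(r+r')\pm\zeta$. Since $2\zeta\le H$, the function $\phi$ is negative exactly on $(t_-,t_+)$. It therefore suffices to check the defining inequality at $t_+$. On $[r'-H,t_+]$, which contains $[t_-,t_+]$, we have $\phi=\phi_0$ and $J=1$. Hence
$$\int_{-\infty}^{t_+}e^sJ\phi\,ds\ge\int_{-\infty}^{t_+}e^s\phi_0\,ds-\int_{-\infty}^{r'-H}2(r'-s)e^s\,ds.$$
The right side equals
$$e^{t_+}\big[g(t_+-r)+g(t_+-r')-2\zeta\big]-2(1+H)e^{r'-H}.$$
This is nonnegative by (8), since $r'-r\ge T/k$ and $t_+\ge r'$.

The next step is to show that a peak produces a larger output than the corresponding valley. This can fail when $G$ depends on the pattern, so we find a background near which $G$ is almost constant. Let $\mathcal Q$ be the finite set of patterns whose components are chosen from the constants $B,M$ and the functions $P_l,V_l$. Let
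$$\gamma=\log\frac{c+L\zeta-\varepsilon}{c-L\zeta+\varepsilon}>0,\qquad\rho'=\rho\,\frac{B+\varepsilon}{B-\varepsilon}.$$

LEMMA 5. *For every integer $m\ge1$ there are a pattern $I^0\in\mathcal Q$ and a set of at least*
$$n-(k+1)\left(1+2m\gamma^{-1}\log\rho'\right)$$
*"free" indices, at which $I^0_i\equiv B$, with the following property. Let $I,\tilde I\in\mathcal Q$ each differ from $I^0$ in at most $m$ components, all free. If $I_i=P_l$ and $\tilde I_i=V_l$, then*
$$O_i(r_l;I)>O_i(r_l;\tilde I).$$
*If $\rho=1$, all $n$ indices can be taken free.*

*Proof:* If $\rho=1$, then $G$ does not depend on the pattern. The claim follows from (3), with all $I_i^0\equiv B$.

In general, let
$$G_l(I)=\max_i\frac{O_i(r_l;I)}{I_i(r_l)+\varepsilon}.$$
By (3), $\frac{B-\varepsilon}{B+\varepsilon}G(r_l;I)\le G_l(I)\le G(r_l;I)$. Thus $G_l$ varies by a factor at most $\rho'$, and for all $i$,
$$G_l(I)\,(I_i(r_l)-\varepsilon)\le O_i(r_l;I)\le G_l(I)\,(I_i(r_l)+\varepsilon).\tag{9}$$

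Let $|I|$ count the components that are not identically $B$, and let $\lambda=\gamma/2m$. Choose $I^0\in\mathcal Q$ to maximize
$$\sum_{l=0}^k\log G_l(I)-\lambda|I|.$$
Comparison with the constant pattern $B$ gives $|I^0|\le(k+1)\lambda^{-1}\log\rho'$. For each $l$, choose an index $i_l$ at which the maximum defining $G_l(I^0)$ is attained. Call $i$ free if $I_i^0\equiv B$ and $i$ is none of the $i_l$. The number of free indices is as stated.

Let $I\in\mathcal Q$ differ from $I^0$ in at most $m$ components, all free. Then $I\succeq I^0$, and the components $i_l$ are unchanged. By Lemma 1, $G_l(I)\ge G_l(I^0)$ for every $l$. By the choice of $I^0$, the nonnegative numbers $\log[G_l(I)/G_l(I^0)]$ have sum at most $\lambda m$. Hence
$$G_l(I^0)\le G_l(I)\le e^{\gamma/2}G_l(I^0).$$
The same holds for $\tilde I$. By (9),
$$O_i(r_l;I)\ge G_l(I^0)(c+L\zeta-\varepsilon)>e^{\gamma/2}G_l(I^0)(c-L\zeta+\varepsilon)\ge O_i(r_l;\tilde I).$$

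The counting is done by the following lemma, which is essentially Dushnik's [13].

LEMMA 6. *Let $d\ge1$ be an integer, and let $K$ real functions be given on a finite set $\Omega$. Suppose that for every $\omega\in\Omega$ and every set $S\subset\Omega\setminus\{\omega\}$ with $|S|<2d$, one of the functions is strictly larger at $\omega$ than at each point of $S$. Then $K>\min(|\Omega|-d,\ d^2)$.*

*Proof:* Suppose not. Choose one maximum point for each function. Since $K\le|\Omega|-d$, there is a set $\Omega'$ of $d$ points none of which was chosen. Since $K\le d^2$, some $\omega\in\Omega'$ is the strict maximum over $\Omega'$ of at most $d$ functions.

Let $S$ consist of $\Omega'\setminus\{\omega\}$ and the chosen maximum points of these functions. Then $|S|<2d$ and $\omega\notin S$. No function is strictly larger at $\omega$ than at each point of $S$, a contradiction.

We can now prove Theorem 2. Let $\Omega$ be the set of pairs $\omega=(i,l)$ with $i$ free. Obtain $I^\omega$ from $I^0$ by setting component $i$ equal to $P_l$. For $S\subset\Omega\setminus\{\omega\}$ with $|S|<m$, obtain $I^{\omega,S}$ from $I^0$ by setting component $i$ equal to $V_l$, and every other component that occurs in $S$ equal to $M$.

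By Lemma 4, $I^{\omega'}\preceq I^{\omega,S}$ for every $\omega'\in S$. By Lemmas 5 and 1, the inequality $Z(I^\omega)\le Z(I^{\omega,S})$ fails. There is consequently an index $q$ such that
$$Z_q(I^\omega)>Z_q(I^{\omega,S})\ge Z_q(I^{\omega'})\qquad\text{for all }\omega'\in S.\tag{10}$$

If $\rho=1$, take $m=(k+1)n$ and $S=\Omega\setminus\{\omega\}$. By (10), each of the $(k+1)n$ points of $\Omega$ is the strict maximum of one of the $K$ functions $\omega\mapsto Z_q(I^\omega)$. This proves (A).

In general take $d=\lceil\sqrt{(k+1)n}\,\rceil$ and $m=2d$. Since $d^2\ge|\Omega|$, Lemma 6 gives
$$K>|\Omega|-d\ge(k+1)n-(k+1)^2\left(1+4d\gamma^{-1}\log\rho'\right)-d,$$
which proves (B).

## 7. Avalanches which attain the bounds

THEOREM 3. *Let $k\ge1$ and $\delta>0$. There are excitatory networks of memory size $kn$ which, after one practice trial, perform as follows.*

A) *If $\alpha H\ge\log2$: with swing 1 and error*
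$$\frac L\alpha\Psi\!\left(\frac{\alpha T}k\right)+Me^{-\alpha H}+\delta.$$

B) *If $\nu>0$ and $\alpha H\ge\log(1+1/\nu)$: with swing $(M/B)^{n\nu}$ and error*
$$\frac L\alpha\Phi(\nu)+\frac{LT}{2k}+C'\left(\frac{L^2}{\alpha^2}+e^{-\alpha H}\right)+\delta,$$
*where $C'$ depends only on $\nu,B,M$.*

Let $\xi=T/k$. Divide $[0,T]$ into frames $W_l=[(l-1)\xi,l\xi]$, $l=1,\dots,k$, with midpoints $\bar r_l$. Use $n$ grid vertices of decay rate 1, initially at rest and with no incoming edges. Their vertex functions are $y_i=E(JI_i)$. These satisfy $0\le y_i\le M$, $|\dot y_i|\le M$, and
$$|y_i(t)-EI_i(t)|\le Me^{-H-t},\qquad-H\le t\le T+H.\tag{11}$$

Define *formulas* recursively. A sample $y_j(t')$, with $j$ and $t'$ fixed, is a formula. So is a finite sum $\sum_m\varphi_m(F_m)$, where the $F_m$ are formulas and the $\varphi_m$ are continuous and nondecreasing. Since all samples lie in $[0,M]$, each $\varphi_m$ need only be specified on a compact interval, and is then extended to $\mathbb R$. Let $F^0$ be the value of $F$ when all samples vanish.

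LEMMA 7. *Suppose that formulas $F_{il}$ with $F_{il}^0\ge0$, and numbers $\Lambda_l(I)\in[\Lambda,\rho\Lambda]$ with $\Lambda>0$, satisfy*
$$|F_{il}/\Lambda_l(I)-I_i(r)|\le\varepsilon$$
*for all patterns and all $r\in W_l$. Then for every $\delta>0$, some excitatory network of memory size $kn$ performs with error $\varepsilon+\delta$ and swing $\rho$ after one trial.*

*Proof:* We first build the filter. Let $F[t]$ be the value of $F$ when $t$ is added to all its sample times. The functions $F[t]-F^0$ are nonnegative and vanish for large negative $t$. They are bounded and equicontinuous, uniformly in $t$ and in the pattern.

For each formula $F$ and sufficiently large $t^*$, we construct a vertex, initially at rest, which obeys $\dot x=A(S(t)-x)$ and satisfies
$$S(t)\to F[t-t^*]-F^0\qquad\text{as }A\to\infty,\tag{12}$$
uniformly in $t$ and $I$. By equicontinuity, $x(t)$ then has the same uniform limit. Here $S$ is the sum of the signals on the incoming edges, each of which has $u=w=0$ and $z\equiv A$.

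If $F=y_j(t')$, use a linear edge of lag $t^*-t'$ from the $j$th grid vertex. If $F=\sum_m\varphi_m(F_m)$, construct separate vertices for the $F_m$, with $t^*-1$ in place of $t^*$. Join them to the new vertex by edges of lag 1 with signal functions $\varphi_m(F_m^0+x)-\varphi_m(F_m^0)$. Then (12) follows by induction.

Next we add the avalanche. Let $0<\beta<\xi$. A control vertex emits a signal $\sigma(t)\ge0$ with integral 1 and support in $[0,\beta]$. To obtain it, give the vertex an input pulse whose response $x_0$ has a unique maximum, and use $p[x_0-\Gamma]^+$ with $\Gamma$ just below that maximum.

Let $\tau_l=\tau_1+(l-1)\xi$, with $\tau_1$ large. Construct the vertex of $F_{il}$ with $t^*=\tau_l$, and give it one modifiable edge from the control vertex:
$$\dot x_{il}=A(S_{il}-x_{il})+\sigma(t-\tau_l)z_{il},\qquad\dot z_{il}=\sigma(t-\tau_l)x_{il}.\tag{13}$$
Initially $z_{il}=F_{il}^0$. Since
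$$|x_{il}(t)|\le\sup|S_{il}|+A^{-1}\|\sigma\|_\infty\sup_{s\le t}|z_{il}(s)|,$$
Gronwall's Lemma bounds $z_{il}$ uniformly for large $A$. Hence $x_{il}$ still has the limit (12), and the stored value $Z_{il}$ tends uniformly to $\int\sigma(t)F_{il}[t]\,dt$. Given $\delta'>0$, we therefore have $|Z_{il}-F_{il}|\le\Lambda\delta'$ for all patterns, if $\beta$ is small and then $A$ is large.

For recall, start all vertices at rest and repeat the control input. The filter is silent, so by (13),
$$x_{il}(t)=Z_{il}\,q(t-\tau_l)$$
for a single function $q\ge0$. This function vanishes for $t\le0$ and equals $q(\beta)e^{-A(t-\beta)}>0$ for $t\ge\beta$. Read $O_i=\sum_lx_{il}$ at $t=\tau_1+\beta+r$, and let
$$G(r;I)=\sum_lq(t-\tau_l)\Lambda_l(I).$$
Then $G>0$, (4) holds, and $O_i/G$ is a convex combination of the numbers $Z_{il}/\Lambda_l(I)$.

Let $r\in W_m$. Terms with $l>m+1$ have weight zero. The term $l=m+1$ has positive weight only if $r$ is within $\beta$ of $W_{m+1}$. Terms with $l<m$ have total weight at most $k\rho e^{-A\xi}$. The error is thus at most
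$$\varepsilon+\delta'+L\beta+Mk\rho e^{-A\xi},$$
which proves the lemma.

*Proof of (A):* By (11) and the Lipschitz condition, for $0\le r\le t\le T+H$,
$$|y_i(t)-I_i(r)|\le Lg(t-r)+Me^{-H}.\tag{14}$$
Let $W_l'$ be a finite subset of $W_l$, and let
$$F_{il}=\max_{r\in W_l'}\ \min_{r'\in W_l'}\ \big[\,y_i(t(r,r'))+Lg(t(r,r')-r)\,\big]-L\Psi(\xi).$$
All the sample times lie in $[0,T+\log2]$. Fix $r_0\in W_l'$. Taking $r=r_0$ and using (14) gives
$$F_{il}\ge I_i(r_0)-L\Psi(\xi)-Me^{-H}.$$
Taking $r'=r_0$ for each $r$, and using (14) with the equality case of (8), gives
$$F_{il}\le I_i(r_0)+L\Psi(\xi)+Me^{-H}.$$
If $W_l'$ is sufficiently dense, these bounds hold throughout $W_l$ with an arbitrarily small loss.

Maxima and minima are uniform limits, as $p\to\infty$, of the formulas
$$p^{-1}\log\sum_me^{pF_m}\qquad\text{and}\qquad-p^{-1}\log\Big(-\sum_m\big(-e^{-pF_m}\big)\Big).$$
Make these replacements and clip the result to $[B,M]$. Clipping does not increase the error, and it makes $F_{il}^0$ positive. Lemma 7 with $\Lambda_l=1$ now gives (A).

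*Proof of (B):* Let $\bar y_j$ be $y_j$ clipped to $[B,M]$. With $a,b$ as in (5), let
$$F_{il}=\bar y_i(\bar r_l+a)^{1+\nu}\prod_{j\ne i}\bar y_j(\bar r_l-b)^\nu,\qquad\Lambda_l(I)=\prod_{j=1}^n\bar y_j(\bar r_l-b)^\nu.$$
Then $\Lambda_l(I)\in[B^{n\nu},M^{n\nu}]$. The expression $F_{il}$ is a positive formula, being the exponential of a sum of positive multiples of logarithms.

Put $p=EI_i(\bar r_l+a)$ and $q=EI_i(\bar r_l-b)$. These lie in $[B,M]$, and $|p-q|\le L(a+b)$. By (11) and Taylor's theorem,
$$F_{il}/\Lambda_l=p^{1+\nu}q^{-\nu}+O(e^{-H})=(1+\nu)p-\nu q+O(L^2+e^{-H}),$$
with constants depending only on $\nu,B,M$.

Since $(1+\nu)e^{-a}=\nu e^b=\nu+\frac12$, every bounded continuous $\phi$ satisfies
$$(1+\nu)E\phi(r+a)-\nu E\phi(r-b)=(\nu+\tfrac12)\int_{-b}^ae^s\phi(r+s)\,ds.\tag{15}$$
The weight on the right has total mass 1, and
$$(\nu+\tfrac12)\int_{-b}^ae^s|s|\,ds=(1+\nu)a-\nu b=\Phi(\nu).\tag{16}$$
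Thus $(1+\nu)p-\nu q$ is within $L\Phi(\nu)$ of $I_i(\bar r_l)$, and within $L\Phi(\nu)+L\xi/2$ of $I_i(r)$ for $r\in W_l$. Lemma 7 gives (B).

## 8. The exact laws

COROLLARY 1. *Fix $\alpha,B,M,T$, $n\ge2$, and $\nu\ge0$. Let $\varepsilon^*$ be the infimum of the errors of all excitatory networks with swing $(M/B)^{n\nu}$. If $L\to0$ and $e^{-\alpha H}=o(L)$, then*
$$\frac{\alpha\varepsilon^*}{L}\to\Phi(\nu).$$

*Proof:* Let $\nu_1>\nu$. For small $L$, the bound that Theorem 1 gives with $\nu_1$ exceeds $(M/B)^{n\nu}$, so that $\varepsilon^*\ge L\Phi(\nu_1)$. Now let $\nu_1\downarrow\nu$. For the reverse inequality, let $k\to\infty$ and $\delta\to0$ in Theorem 3, using (A) if $\nu=0$ and (B) if $\nu>0$.

For example, $\Phi(\nu)=\frac12\log2$ at $\nu\approx0.28$. For slow patterns with 100 components and $M/B=10$, halving the smoothing requires a swing of about $10^{28}$.

COROLLARY 2. *Let $k\ge2$, $2LH\le M-B$, $\alpha H\ge2\Psi(\alpha T/(k-1))$, $\varepsilon<B$, and*
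$$\frac L\alpha\Psi\!\left(\frac{\alpha T}k\right)+Me^{-\alpha H}<\varepsilon<\frac L\alpha\left[\Psi\!\left(\frac{\alpha T}{k-1}\right)-(1+\alpha H)e^{-\alpha H}\right].$$
*The least memory size of an excitatory network with error $\varepsilon$ and swing 1 is exactly $kn$. If a swing $\rho_n\ge1$ with $\log\rho_n=o(\sqrt n)$ is allowed, the least memory size is $kn-o(n)$ as $n\to\infty$.*

*Proof:* Combine Theorem 3(A) with Theorem 2 for $k-1$.

Inverting $\Psi$ gives the formula in (c) of Section 1.

The avalanches of [1] need very little alteration to come close to this optimum. Take $\alpha=1$, $H\ge\log2$, and $\xi\le2\log2$. In Lemma 7 use the single sample $F_{il}=y_i(\bar r_l+\log2)$. The network is then a Type B avalanche fed by linear edges from the grid, and all its signal functions have the form $p[x-\Gamma]^+$. By (14), apart from $Me^{-H}+\delta$, its error is at most
$$L\left(\log2+e^{\xi/2}-1-\tfrac12\xi\right)=L\left(\log2+\tfrac18\xi^2+O(\xi^3)\right).$$
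Since $\Psi(\xi)=\log2+\frac18\xi^2+O(\xi^4)$, the two agree through second order in the frame length.

## 9. Is smoothing unavoidable?

Smoothing can be avoided if the inhibitory edges of [1] are admitted. Take $\alpha=1$, and choose $\nu$ so large that $a+b\le H$. Let
$$F_{il}=(1+\nu)y_i(\bar r_l+a)-\nu y_i(\bar r_l-b).$$
Deliver the second sample to the vertex in (13) along an inhibitory edge. Then (12) still holds, and the rest of the proof of Lemma 7 is unchanged. By (15) and (16) applied to $JI_i$, the network performs with swing 1 and error
$$L\Phi(\nu)+\frac{LT}{2k}+\delta.$$
This is arbitrarily small for large $\nu$ and $k$. The grid potentials thus contain the information needed to undo the smoothing. An inhibitory edge extracts it by subtraction. The excitatory network of Theorem 3(B) must instead multiply the other $n-1$ outputs, and Theorem 1 shows that no excitatory anatomy can avoid the resulting swing.

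The lower bounds do not cover the shunting networks in Section 10 of [1], networks of type (\*\*) whose gating signals depend on the pattern, or lessons displayed in brief flashes. The exact optima are attained with general signal functions and with fast vertices outside the grid. The least memory size remains undetermined when $\log\rho$ is of order $\sqrt n$ or larger.
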